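# Multi-Kink Quantile Regression for Longitudinal Data with an Over-Specified Number of Kink Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by longitudinal studies in which only an upper bound on the number of kink points is available, we study multi-kink quantile regression when too many kinks are fitted. Wan, Zhong, Zhang and Zou (2021) proved that the working independence estimator is asymptotically normal when the fitted number $k$ equals the true number $K_0$, and left the misspecified case open. We first show that their limit law, with the same covariance matrix, also holds for $k=K_0+1$ and $k=K_0+2$, once redundant kinks are merged by a rule that uses only the fitted curve. No penalty or refitting is needed. Secondly, we show that this range cannot be enlarged. For $k\ge K_0+3$ the merged estimator remains root-$n$ consistent, but the fit develops artificial breaks where the local noise level is highest. When this location is unique and is neither a kink point nor the midpoint of a regime, we obtain a second normal limit with an explicit covariance matrix. The merging rule recovers $K_0$ for every fixed $k\ge K_0$.

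## 1 Introduction

Many longitudinal responses change their rate of growth at a few unknown points. Kink regression describes such a response by a continuous piecewise linear curve. Feder (1975a) developed the least squares theory for identified segmented models, and Hansen (2017) studied inference for one unknown kink. Li et al. (2011) introduced bent line quantile regression, which Li et al. (2015) extended to repeated measurements. Zhong, Wan and Zhang (2022) allowed several kinks with independent data. Wan et al. (2021) treated several kinks with longitudinal data, and their Theorem 3.1 gives the joint asymptotic normality of the coefficients and kink locations. Later work includes the panel models of Sun et al. (2024) and Kaddoura (2026).

The normal limits for multi-kink models require the number of kinks to be known or correctly selected. Wan et al. (2021) list the removal of this requirement as their first open problem. If too many kinks are fitted, the parameters are not identified and the Hessian is singular. Feder (1975b) showed by example that normality can then fail. Likelihood ratios also diverge in related unidentified models (Hartigan, 1985; Fukumizu, 2003). The closest work on surplus knots is Shen, Han and Han (2020). They showed that the minimax risk of linear splines in Gaussian noise changes from order $n^{-1}\log\log n$ to $n^{-1}\log n$ between two and three free knots. Their results concern risk, and we know of no limit distribution for the parameters of an overfitted multi-kink quantile regression.

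This paper makes three contributions. First, we extend Theorem 3.1 of Wan et al. (2021) from $k=K_0$ to $K_0\le k\le K_0+2$, with no increase in asymptotic variance. The surplus kinks are attracted to the true ones and can be merged with them. Second, we prove root-$n$ consistency for every fixed $k\ge K_0+3$ and derive the limit law when the noise level has a unique maximum. This shows that the first result is sharp. Third, we obtain a consistent estimator of $K_0$ from a single overfitted curve.

Section 2 describes the model and the estimator. Section 3 states the asymptotic results, Section 4 gives two examples, and Section 5 concludes. The assumptions and proofs are in the Appendix.

## 2 Model and Methodologies

### 2.1 Model setting

For subject $i=1,\dots,N$ and occasion $j=1,\dots,n_i$, we observe a response $Y_{ij}$ and covariates $W_{ij}=(X_{ij},Z_{ij})$. Here $X_{ij}\in[0,1]$ is the threshold variable and $Z_{ij}\in\mathbb R^p$. Put $n=\sum_i n_i$. For $\theta=(\eta^\top,t_1,\dots,t_k)^\top$ with $\eta=(\alpha_0,\alpha_1,\beta_1,\dots,\beta_k,\gamma^\top)^\top$, let

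$$Q_\theta(x,z)=\alpha_0+\alpha_1x+\sum_{l=1}^k\beta_l(x-t_l)_++z^\top\gamma .$$

At a fixed quantile level $\tau\in(0,1)$, the model is

$$Y_{ij}=Q_{\theta_0}(W_{ij})+e_{ij},\qquad P(e_{ij}<0\mid W_{ij})=\tau. \tag{2.1}$$

Subjects are independent, while observations on one subject may be dependent. The true curve has $K_0\ge1$ kink points $T_0=\{t_1^0<\dots<t_{K_0}^0\}$, with slope changes $\beta_\nu^0\ne0$. They divide $[0,1]$ into $K_0+1$ regimes. We call fitted kink locations *knots*, to distinguish them from the true kink points.

### 2.2 Parameter estimation

Fix $k\ge K_0$. Let $\psi_\tau(v)=\tau-I(v<0)$ and $\rho_\tau(v)=v\psi_\tau(v)$. Let $\hat\theta_k$ be any measurable global minimizer of

$$S_n(\theta)=n^{-1}\sum_{i,j}\rho_\tau\{Y_{ij}-Q_\theta(W_{ij})\}$$

over

$$\Theta_k=[-B,B]^{2+k+p}\times\{\epsilon\le t_1\le\dots\le t_k\le1-\epsilon\}.$$

This is the working independence estimator of Wan et al. (2021). We take their compact coefficient set to be a cube, and we allow equal knots so that the minimum is attained. As in their definition, no minimum spacing is imposed.

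### 2.3 Merging the fitted kinks

Let $\hat\varphi(x)=Q_{\hat\theta_k}(x,0)$ be the fitted curve. We reduce it in two steps.

- **Step 1:** Split the ordered knots into groups at every gap longer than $n^{-1/4}$. Retain a group if the sum of its $\hat\beta_l$ exceeds $1/\log n$ in absolute value. Let $\tilde K$ be the number of retained groups.
- **Step 2:** The retained groups separate $[0,1]$ into $\tilde K+1$ intervals. In the $\nu$th interval, $\nu=0,\dots,\tilde K$, take a longest subinterval free of knots, and let $\tilde\ell_\nu$ be the line that $\hat\varphi$ follows there. Define the merged estimator $\tilde\theta_k$ by

$$\tilde\alpha_0+\tilde\alpha_1x=\tilde\ell_0(x),\qquad \tilde\beta_\nu(x-\tilde t_\nu)=\tilde\ell_\nu(x)-\tilde\ell_{\nu-1}(x),\qquad \tilde\gamma=\hat\gamma. \tag{2.2}$$

Thus each kink point is estimated by the intersection of two fitted lines. If two consecutive lines are parallel, an event of vanishing probability, $\tilde\theta_k$ is defined arbitrarily. The data are not used again. When $k=K_0$, we have $\tilde\theta_k=\hat\theta_k$ with probability tending to one. Step 1 is in the spirit of the merge–truncate–merge procedure of Guha, Ho and Nguyen (2021) for mixtures.

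## 3 Asymptotic Properties

### 3.1 Asymptotic normality

Let $f_{ij}(\cdot\mid W_{ij})$ be the conditional density of $e_{ij}$. For functions of $(x,z)$, define

$$G(g)=n^{-1/2}\sum_{i,j}\psi_\tau(e_{ij})g(W_{ij}),\qquad \langle g,g'\rangle=n^{-1}\sum_{i,j}E\{f_{ij}(0\mid W_{ij})g(W_{ij})g'(W_{ij})\},$$

and $\|g\|^2=\langle g,g\rangle$. Let

$$\mathcal X(x,z)=\big(1,x,(x-t_1^0)_+,\dots,(x-t_{K_0}^0)_+,z^\top,-\beta_1^0I(x>t_1^0),\dots,-\beta_{K_0}^0I(x>t_{K_0}^0)\big)^\top .$$

Define $H_n=\langle\mathcal X,\mathcal X^\top\rangle$ and $\Sigma_n=\operatorname{Var}G(\mathcal X)$. Their limits $H$ and $\Sigma$ are the two matrices in Theorem 3.1 of Wan et al. (2021). In particular, $\Sigma$ includes the within-subject covariances.

**Theorem 3.1.** *Suppose that Assumptions (A1)–(A5) in Appendix A hold and $K_0\le k\le K_0+2$. Then $\max_l\operatorname{dist}(\hat t_l,T_0)\to0$ in probability, and*

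$$\sqrt n(\tilde\theta_k-\theta_0)=H_n^{-1}G(\mathcal X)+o_p(1)\ \xrightarrow{d}\ N(0,H^{-1}\Sigma H^{-1}).$$

*In particular, $\tilde\theta_k-\hat\theta_{K_0}=o_p(n^{-1/2})$. With probability tending to one, merging leaves $(\hat\alpha_0,\hat\alpha_1,\hat\gamma)$ unchanged.*

The case $k=K_0$ is the known result. Since only three values of $k$ are involved, the theorem also holds for any data-dependent $k$ that lies in this range with probability tending to one.

The proof rests on an exchange argument. Deleting the surplus knots that stay away from $T_0$ raises $nS_n$ by only $O_p(1)$. Next to a true kink, a freed knot can choose among a growing number of nearly independent scales, and so lowers $nS_n$ by a diverging amount. A minimizer therefore leaves no knot away from $T_0$.

The next result shows that merging is necessary for the kink locations. Even the knots nearest to the true kink points fail to be root-$n$ consistent.

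**Proposition 3.1.** *Under (A1)–(A5), if $k=K_0+1$, then $\sqrt n\max_\nu\min_l|\hat t_l-t_\nu^0|\to\infty$ in probability.*

Next, we consider three or more surplus knots. Their behavior depends on the local noise level $\sigma^2(x)$ of Assumption (A6). When a subject's values of $X$ are distinct in the sense of (A.1),

$$\sigma^2(x)=\tau(1-\tau)/\bar f(x),$$

where $\bar f(x)$ is the average error density at zero given $X=x$. Let $\sigma_*^2$ be the maximum of $\sigma^2$ on $[\epsilon,1-\epsilon]$, and let $\mathcal M$ be the set of maximizers.

Suppose that $\mathcal M=\{x_*\}$, where $x_*$ is neither a kink point nor the midpoint of a regime. Then $x_*$ cuts its regime into two unequal parts. Let $J_*$ be the shorter part, and define

$$\mathcal X^*=\big(\mathcal X^\top,I(x\in J_*),xI(x\in J_*)\big)^\top,\qquad H_n^*=\langle\mathcal X^*,\mathcal X^{*\top}\rangle,\qquad \Sigma_n^*=\operatorname{Var}G(\mathcal X^*).$$

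Let $\Pi$ be the matrix that deletes the last two coordinates.

**Theorem 3.2.** *Suppose that (A1)–(A6) hold and $k\ge K_0+3$ is fixed.*

*(i) We have $\tilde\theta_k-\theta_0=O_p(n^{-1/2})$, and $\max_l\operatorname{dist}(\hat t_l,T_0\cup\mathcal M)\to0$ in probability.*

*(ii) If $\mathcal M=\{x_*\}$ as above, $H_n^*\to H^*$ and $\Sigma_n^*\to\Sigma^*$, then*

$$\sqrt n(\tilde\theta_k-\theta_0)\xrightarrow{d}N\big(0,\Pi H^{*-1}\Sigma^*H^{*-1}\Pi^\top\big).$$

*If also $\Sigma^*$ is nonsingular, then $\sqrt n(\tilde\theta_k-\hat\theta_{K_0})$ has a Gaussian limit that is not identically zero.*

Three surplus knots can form a narrow spike that fits the noise. The spike also frees the lines on its two sides from each other, which produces the two additional regressors. By part (ii), the equivalence in Theorem 3.1 does not extend to any $k\ge K_0+3$. Section 4 shows that the limit law itself can change.

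### 3.2 Selection consistency

**Theorem 3.3.** *Under (A1)–(A4), $P(\tilde K=K_0)\to1$ for every fixed $k\ge K_0$.*

Hence one further fit, with $\tilde K$ knots, attains the limit in Theorem 3.1 from any upper bound on $K_0$.

Overfitting can persist under the Schwarz criterion $\mathrm{SIC}(k)=\log S_n(\hat\theta_k)+(2+p+2k)\log n/(2n)$. Suppose that (A6) holds and $S_n(\theta_0)\to\bar s\in(0,\infty)$ in probability. Lemmas B.2 and C.2 give

$$\mathrm{SIC}(K_0+3)-\mathrm{SIC}(K_0)=\Big\{3-\frac{\sigma_*^2}{3\bar s}+o_p(1)\Big\}\frac{\log n}{n}.$$

The leading term is negative if $\sigma_*^2>9\bar s$. For independent homoscedastic normal errors, $\sigma_*^2/\bar s=\tau(1-\tau)/\phi\{\Phi^{-1}(\tau)\}^2$, which is about $13.9$ at $\tau=0.01$. A consistency theorem for this criterion with global minimizers must therefore exclude such cases.

## 4 Examples

**A heteroscedastic longitudinal design.** In Case 3 of the first simulation design of Wan et al. (2021), the covariates are independent $U(0,10)$ variables. The errors contain a subject effect and are conditionally normal with standard deviation $3.2-0.2X$. Take their two-kink curve, with kinks at 3 and 6, and rescale $X$ to $[0,1]$. Our assumptions hold for large $B$ and $\epsilon<0.15$. The function $\sigma^2$ is strictly decreasing, so $x_*=\epsilon$ and $J_*=[0,\epsilon]$. The merged fits with two, three and four knots share one limit law. Every larger fit has the law of Theorem 3.2(ii), in which the observations with $X\le\epsilon$ receive a separate line.

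**The size of the variance inflation.** Let $n_i=1$, $p=0$, $\tau=1/2$ and $X\sim U(0,1)$, with one kink at $t$. Let $e=s(X)\varepsilon$, with $\varepsilon$ standard normal and independent of $X$. Suppose that $s$ is continuous, takes values in $[1,1+\varrho]$, and has its unique maximum at $x_*\in(\epsilon,t/2)$.

Both limiting regressions separate over their intervals. For $s\equiv1$, the slope on an interval of length $d$ has asymptotic variance $6\pi/d^3$. Hence, as $\varrho\to0$, the asymptotic variance of $\tilde\alpha_1$ tends to

$$\frac{6\pi}{t^3}\quad(k=1,2,3),\qquad\qquad \frac{6\pi}{(t-x_*)^3}\quad(k\ge4).$$

The third surplus knot can thus multiply the variance by a factor arbitrarily close to 8.

## 5 Conclusion

The normal limit of the working independence estimator survives one or two surplus kinks after merging, and in general it does not survive three. Several questions remain. First, for $k\ge K_0+3$ and constant $\sigma^2$, we obtain the rate but not the limit law. Second, the gain that drives Theorem 3.1 is of order $\log\log n$, so convergence may be slow, and we make no finite-sample claim. Third, our proofs need a threshold variable with a density, which excludes designs on a fixed grid of days. Fourth, we have not treated $k<K_0$ or the quadratic inference function estimator of Wan et al. (2021).

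## Appendix A: Assumptions

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$. Let $\mathcal W(x,h)$ be the set of functions $w$ of the threshold variable that vanish outside $[x-h,x+h]$ and satisfy $\|w\|=1$.

**(A1)** The subjects are independent. The $n_i$ are nonrandom and at most a constant $m$.

**(A2)** $X_{ij}$ has a density $p_{ij}$, with $c\le n^{-1}\sum p_{ij}\le C$ on $[0,1]$, and $E(|Z_{ij}|^3\mid X_{ij})\le C$. For each $M$ there is $c_M>0$ such that
$$n^{-1}\sum_{i,j} E\{u(X_{ij})+Z_{ij}^\top b\}^2\ge c_M|b|^2$$
for all $b$ and all piecewise affine $u$ with at most $M$ pieces.

**(A3)** The densities $f_{ij}(\cdot\mid W_{ij})$ are uniformly bounded and uniformly Lipschitz, and $f_{ij}(0\mid W_{ij})\ge c$.

**(A4)** The true coefficients lie in $(-B,B)$, and $T_0\subset(\epsilon,1-\epsilon)$ with $\epsilon>0$. Also $H_n\to H$ and $\Sigma_n\to\Sigma$.

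**(A5)** Whenever $h_n\to0$, we have $\operatorname{Var}G(w)\ge c$ for all $x$ and all $w\in\mathcal W(x,h_n)$.

**(A6)** There is a continuous positive function $\sigma^2$ on $[0,1]$ such that, whenever $h_n\to0$, $\operatorname{Var}G(w)-\sigma^2(x)\to0$ uniformly in $x$ and $w\in\mathcal W(x,h_n)$.

These assumptions are our own list, not that in the web appendix of Wan et al. (2021). Compared with the normality theorem of Zhong, Wan and Zhang (2022), we add the lower bound on the design density and the Lipschitz condition. We also use conditional moments and a stronger rank condition for $Z$.

Assumption (A5) holds for independent observations. More generally, it holds if the covariance matrix of $(\psi_\tau(e_{ij}))_j$, given the subject's covariates, has eigenvalues bounded away from zero. It also follows from (A6).

For (A6), suppose that

$$P(|X_{ij}-X_{ij'}|\le h\mid X_{ij})\le\varpi(h)\quad(j\ne j'),\qquad \varpi(h)\to0\text{ as }h\to0. \tag{A.1}$$

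Suppose also that $\sum p_{ij}(x)E\{f_{ij}(0\mid W_{ij})\mid X_{ij}=x\}/\sum p_{ij}(x)$ converges uniformly to a continuous $\bar f(x)$. For $w\in\mathcal W(x,h_n)$, the diagonal terms of $\operatorname{Var}G(w)$ sum to $\tau(1-\tau)/\bar f(x)+o(1)$. By $2|ab|\le a^2+b^2$, the other terms are at most $C\varpi(2h_n)$ in total. So (A6) holds with $\sigma^2=\tau(1-\tau)/\bar f$, whatever the dependence among a subject's errors.

## Appendix B: Preliminary lemmas

Write $\lambda=\log n$, $L=k+K_0+1$ and $q=\lfloor(k-K_0)/3\rfloor$. The abbreviation "whp" means with probability tending to one. Assumptions (A1)–(A4) are always in force.

Let $\mathcal P$ consist of the functions $g=u(x)+z^\top b$ with $u$ piecewise affine, possibly discontinuous, and with a number of pieces bounded in terms of $k$. Put $|g|_\infty=\sup|u|+|b|$. For $g\in\mathcal P$ and a function $w$ of $x$, (A2) and (A3) give

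$$\|g\|^2\asymp\int u^2+|b|^2,\qquad |\langle w,g\rangle|\le C\int|w|\,(|u|+|b|). \tag{B.1}$$

In particular, the eigenvalues of $H_n$ and $H_n^*$ are bounded away from zero. By (A1), $\operatorname{Var}G(g)\le C\|g\|^2$ for every square-integrable $g$. For an affine function $\ell$ on an interval $I$,

$$\sup_I|\ell|\asymp|I|^{-1/2}\|\ell1_I\|,\qquad |\ell'|\le C|I|^{-3/2}\|\ell1_I\|. \tag{B.2}$$

For $\theta\in\Theta_k$, set

$$g_\theta=\sqrt n(Q_\theta-Q_{\theta_0}),\qquad D(\theta)=n\{S_n(\theta_0)-S_n(\theta)\},\qquad \Gamma(g)=G(g)-\tfrac12\|g\|^2 .$$

Write $\hat g=g_{\hat\theta_k}=\hat u+z^\top\hat b$.

For $g_\theta=u+z^\top b$, both $|g_\theta|_\infty$ and the Lipschitz constant of $u$ are at most $C\sqrt n$. Thus $|u|\ge\frac12\sup|u|$ on an interval of length $c\sup|u|/\sqrt n$, and $|b|^3\le C\sqrt n|b|^2$. It follows that

$$|g_\theta|_\infty\le Cn^{1/6}\|g_\theta\|^{2/3}. \tag{B.3}$$

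We apply Bernstein's inequality to subject totals in the following form. A sum of independent centered variables, each bounded by $a$ and with total variance $V$, exceeds $\sqrt{2Vy}+ay$ in absolute value with probability at most $2e^{-y}$.

**Lemma B.1.** *Let $\omega(h)=\{h\log(e/h)\}^{1/2}$. There are variables $\xi_n\ge0$ with $E\xi_n\le C$ such that, for all intervals $I$, affine functions $\ell$ and vectors $b$,*

$$|G(\ell1_I)|\le\xi_n\sup_I|\ell|\,\{\omega(|I|)+\lambda^2n^{-1/2}\},\qquad |G(z^\top b)|\le\xi_n|b|.$$

*Consequently,*

$$|G(g)|\le C\xi_n\{\lambda^{1/2}\|g\|+\lambda^2n^{-1/2}|g|_\infty\},\qquad g\in\mathcal P. \tag{B.4}$$

*The same holds if the sum is restricted to one value of $j$ and the $\psi_\tau(e_{ij})$ are replaced by independent random signs.*

*Proof.* Consider dyadic cells of length $2^{-d}$, for $0\le d\le\lceil\log_2n\rceil$, and let $y\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-Ce^{-y}$, every such cell $A$ satisfies

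$$|G(1_A)|\le C\big[\{2^{-d}(d+y)\}^{1/2}+n^{-1/2}(d+y)\big],$$

and every finest cell contains at most $C(\lambda+y)$ observations.

An interval $I$ is a disjoint union of at most two cells of each length $2^{-d}\le|I|$ and at most two fragments of finest cells. Summing gives $|G(1_I)|\le Cy\{\omega(|I|)+\lambda^2n^{-1/2}\}$ for all $I$. Integrating the tail in $y$ bounds the expectation of the best constant.

The function $\ell1_I$ is a signed mixture of indicators of subintervals of $I$, with total mass at most $3\sup_I|\ell|$, and $\omega$ is increasing. This gives the first bound. The second follows from $E|G(z)|^2\le C$. For (B.4), use (B.1) and (B.2), together with $\omega(|I|)\le\lambda^2n^{-1/2}$ when $|I|<1/n$. The proof for random signs is identical. ∎

**Lemma B.2.** *Whp $\|\hat g\|\le\lambda$. Moreover, $D(\theta)=\Gamma(g_\theta)+o_p(1)$ uniformly over $\|g_\theta\|\le n^{1/20}$. Hence*

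$$\sup\{\Gamma(g_\theta):\theta\in\Theta_k,\ \|g_\theta\|\le n^{1/20}\}\le\Gamma(\hat g)+o_p(1). \tag{B.5}$$

*Proof.* Write $d=n^{-1/2}g_\theta(W)$ for a generic observation. The identity of Knight (1998) states that, for $e\neq0$,

$$\rho_\tau(e-d)-\rho_\tau(e)=-d\psi_\tau(e)+\Delta,\qquad \Delta=\int_0^d\{I(e\le s)-I(e\le0)\}\,ds .$$

Here $0\le\Delta\le|d|I(|e|\le|d|)$. By (A3),

$$E(\Delta\mid W)=\tfrac12f(0\mid W)d^2+O(|d|^3),\qquad E(\Delta^2\mid W)\le C|d|^3 .$$

By (A2) and (B.1),

$$\sum_{i,j}E\{d_{ij}^2I(|Z_{ij}|>M)\}\le C\|g_\theta\|^2/M,\qquad M\ge1. \tag{B.6}$$

Take $M$ large and fixed. On $|Z|\le M$ the variable $d$ is bounded. The error density is bounded below near zero, so $E(\Delta\mid W)\ge cd^2$ there. Thus $ED(\theta)\le-c\|g_\theta\|^2$ on $\Theta_k$.

Split the observations by $j$ into at most $m$ samples, each with independent terms. In each, apply symmetrization and the contraction inequality. The latter states that $E\sup|\sum\varepsilon_i\phi_i(d_i)|\le2E\sup|\sum\varepsilon_id_i|$ for random signs $\varepsilon_i$ and 1-Lipschitz $\phi_i$ with $\phi_i(0)=0$ (Ledoux and Talagrand, 1991, Theorem 4.12). With (B.3) and (B.4), this gives

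$$E\sup_{\|g_\theta\|\le A}|D(\theta)-ED(\theta)|\le C\lambda^{1/2}A,\qquad A\ge1.$$

Since $D(\hat\theta_k)\ge0$, Markov's inequality on the shells $2^a\lambda<\|g_\theta\|\le2^{a+1}\lambda$, $a\ge0$, yields $P(\|\hat g\|>\lambda)\le C\lambda^{-1/2}$.

Whp all $|Z_{ij}|\le n^{2/5}$, so we may replace $\Delta$ by $\Delta'=\Delta I(|Z|\le n^{2/5})$. If $\|g_\theta\|\le n^{1/20}$, then (B.1) and (B.3) give $\Delta'\le Cn^{-1/20}$ and

$$\sum E|d_{ij}|^3\le Cn^{-1/2}|g_\theta|_\infty\|g_\theta\|^2\le Cn^{-1/5}.$$

With (B.6), the sum $\sum\Delta'_{ij}$ therefore has mean $\frac12\|g_\theta\|^2+O(n^{-1/5})$ and variance $O(n^{-1/5})$. It deviates from its mean by more than $n^{-1/40}$ with probability at most $2\exp(-cn^{1/40})$.

Take a union bound over an $n^{-2}$-net of these parameters, which has polynomial size. Moving $\theta$ by $n^{-2}$ changes both $\sum\Delta'_{ij}$ and $\|g_\theta\|^2$ by $o(1)$. This proves the uniform expansion. ∎

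From now on we work on the event $\|\hat g\|\le\lambda$.

**Lemma B.3.** *Each $t_\nu^0$ is within $\lambda n^{-1/3}$ of a knot $\hat t_l$ with $|\hat\beta_l|\ge|\beta_\nu^0|/(2k)$.*

*Proof.* On each side of $t_\nu^0$, within distance $\lambda n^{-1/3}$, there is a knot-free interval of length $\lambda n^{-1/3}/(k+1)$. By (B.2), the fitted and true slopes differ there by at most $C\lambda^{-1/2}$. The coefficients of the knots between the two intervals therefore sum to $\beta_\nu^0+o(1)$. ∎

Choose one such knot for each $\nu$ and call it *matched*. List the other knots as $s_1\le\dots\le s_{k-K_0}$, and put

$$\hat T=T_0\cup\{s_3,s_6,\dots,s_{3q}\}.$$

Any interval containing three of the $s_l$ contains one whose index is a multiple of 3. The distinct points among $0$, $1$, the knots and $T_0$ are called *nodes*. They divide $[0,1]$ into at most $L$ intervals, called *pieces*. The continuous function $\hat u$ is affine on each piece.

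For a finite set $T$, let $V(T)$ be the span of $1$, $x$, the coordinates of $z$, and the functions $(x-a)_+$ and $I(x>a)$ for $a\in T$. Coefficients refer to this basis. We call $T$ *movable* for $\theta$ if:

- $T_0\subset T\subset[\epsilon+n^{-1/5},1-\epsilon-n^{-1/5}]$ and $|T|\le k$;
- each $a\in T$ is within $n^{-1/4}$ of a knot $t_l$ of $\theta$ with $|\beta_l|\ge n^{-1/8}$.

By Lemma B.3, $T_0$ is movable for $\hat\theta_k$. The next lemma shows that small jumps at a movable set are available to the fit without using further knots.

**Lemma B.4.** *We have $\Gamma(g_\theta+v)\le\Gamma(\hat g)+o_p(1)$, uniformly over $\theta\in\Theta_k$ with $\|g_\theta\|\le n^{1/40}$, sets $T$ movable for $\theta$, and $v\in V(T)$ with coefficients at most $n^{1/40}$ in absolute value.*

*Proof.* We construct $\theta'\in\Theta_k$ with $g_{\theta'}$ close to $g_\theta+v$.

First replace each $a\in T$ in $v$ by its associated knot, and combine terms at the same knot. This changes $v$ by at most $Cn^{1/40-1/8}=Cn^{-1/10}$ in norm. Let $d_l$ be the resulting coefficient of $I(x>t_l)$.

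Let $\eta^\circ$ have the true $\alpha_0,\alpha_1,\gamma$, the value $\beta_\nu^0$ at the knot associated with $t_\nu^0$, and zero at the other knots. With $t$ the knot vector of $\theta$, both $|g_{(\eta^\circ,t)}|_\infty$ and $|g_\theta|_\infty$ are at most $Cn^{1/4}$. Replace $\eta$ by $(1-n^{-9/20})\eta+n^{-9/20}\eta^\circ$. This changes $g_\theta$ by $O(n^{-1/5})$ in $|\cdot|_\infty$, and leaves every coefficient at least $cn^{-9/20}$ from $\pm B$. We can now add the continuous terms of $v$ exactly, since they change $\eta$ by only $O(n^{-19/40})$.

Let $\beta_l'$ be the new slope changes. At the associated knots, $|\beta_l'|\ge n^{-1/8}/2$. Move each such knot to $t_l-d_l/(\sqrt n\beta_l')$. The displacement is $O(n^{-7/20})$, so the knot stays in $[\epsilon,1-\epsilon]$. The move adds $d_lI(x>t_l)$, with an error bounded by $|d_l|$ on an interval of length $O(n^{-7/20})$. Reordering the knots gives $\theta'$.

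The total error $r=g_{\theta'}-g_\theta-v$ belongs to $\mathcal P$, with $\|r\|\le Cn^{-1/10}$ and $|r|_\infty\le Cn^{1/40}$. Since $\|g_\theta+v\|\le Cn^{1/40}$, (B.4) gives $\Gamma(g_{\theta'})=\Gamma(g_\theta+v)+o_p(1)$ uniformly. Now apply (B.5). ∎

**Lemma B.5.** *Let $w_1,\dots,w_M$ be nonrandom functions of $x$, with $M\to\infty$ and $M\le n$. Suppose that $\|w_a\|=1$, $\sup|w_a|\le n^{1/4}$ and $\operatorname{Var}G(w_a)\ge s^2$ for a constant $s>0$. Suppose also that their Gram matrix has bounded operator norm. Then, for each $s'<s$, whp $\max_aG(w_a)\ge s'\sqrt{2\log M}$.*

*Proof.* We use the bounded case of Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). Consider a sum of $N$ independent centered vectors in $\mathbb R^M$, with entries bounded by $b_N$, whose coordinates have variances in $[c,C]$. Its probabilities of rectangles differ from those of the centered Gaussian vector with the same covariance by at most $C\{b_N^2\log^7(MN)\}^{1/6}$. Here $b_N\le mn^{-1/4}$, so we may treat $(G(w_a))_a$ as Gaussian.

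Since $\operatorname{Var}G(g)\le C\|g\|^2$, the correlation matrix has bounded operator norm. For fixed $\varrho\in(0,1)$, each row therefore has at most $C\varrho^{-2}$ entries above $\varrho$. Greedy selection gives at least $c\varrho^2M$ coordinates with pairwise correlations at most $\varrho$.

By Slepian's inequality, the maximum of these standardized coordinates stochastically dominates $\sqrt\varrho\,U_0+\sqrt{1-\varrho}\max_aU_a$, where the $U_a$ are independent standard normal. This equals $\{1+o_p(1)\}\sqrt{2(1-\varrho)\log M}$. Take $\varrho$ small. ∎

## Appendix C: Location of the surplus knots

Lemmas C.1 and C.2 assume (A6). They are not needed for Theorem 3.1.

**Lemma C.1.** *Let $J\subset[0,1]$ be a nonrandom interval and let $h\in[n^{-1/2},\lambda^{-6}]$ be nonrandom. Both may depend on $n$. Whp,*

$$\Gamma(v)\le\{\sigma^2(s)+o(1)\}\log(1+|J|/h)+C\log\lambda$$

*simultaneously for all $s\in J$ and all sums $v=\sum\ell_I1_I$, with affine $\ell_I$, over at most $L$ disjoint intervals satisfying*

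$$h\le|I|\le\lambda^{-6},\qquad \operatorname{dist}(s,I)\le\lambda^5|I|.$$

*Proof.* Since $\Gamma(v)\le G(v)^2/(2\|v\|^2)$, it suffices to bound $G(v)^2/2$ when $\|v\|=1$.

Choose $s'$ within $h$ of $s$ from a grid of at most $1+|J|/h$ points. If $2^{-d}\le|I|<2^{1-d}$, round the ends of $I$ inward to multiples of $2^{-d}\lambda^{-4}$. Given $s'$, there are $O(\lambda)$ choices of $d$ and $O(\lambda^9)$ choices of each end. By (B.2), rounding changes $v$ by $O(\lambda^{-2})$ in norm.

For each family of rounded intervals, take a $\lambda^{-2}$-net of the unit ball of the corresponding space, which has dimension at most $2L$. We obtain a nonrandom collection of at most $M=(1+|J|/h)\lambda^C$ pairs $(s',v')$. Each $(s,v)$ has such a pair with $\|v-v'\|\le C\lambda^{-2}$ and $|v|_\infty+|v'|_\infty\le Cn^{1/4}$. By (B.4), whp $|G(v-v')|\le\lambda^{-1}$ uniformly.

Each $v'$ is supported within $3/\lambda$ of $s'$, so $\operatorname{Var}G(v')\le\sigma^2(s')+o(1)$. Put $y=\log(M\lambda)=O(\lambda)$. Bernstein's inequality gives, whp for all pairs,

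$$|G(v')|\le\big[2\{\sigma^2(s')+o(1)\}y\big]^{1/2}+Cn^{-1/4}y .$$

Uniform continuity of $\sigma^2$ completes the proof. ∎

**Lemma C.2.** *We have $\Gamma(\hat g)=\{q\sigma_*^2/3+o_p(1)\}\lambda$. For $1\le a\le q$, $\operatorname{dist}(s_{3a},\mathcal M)\to0$ in probability. Whp $\hat T$ is movable for $\hat\theta_k$.*

*Proof. Lower bound.* For $q=0$, (B.5) gives $\Gamma(\hat g)\ge-o_p(1)$. For $q\ge1$, fix a small $\delta>0$. Choose $q$ disjoint intervals in $(\epsilon,1-\epsilon)\setminus T_0$ on which $\sigma^2>\sigma_*^2-\delta$. Each supports at least $c/h$ disjoint symmetric triangular functions of width $h=n^{-1/3+\delta}$ and norm one.

Put $A^2=2(\sigma_*^2-3\delta)(1/3-\delta)\lambda$. By Lemma B.5, whp the $a$th interval supports one of them, $w_a$, with $G(w_a)\ge A$. The function $A\sum_aw_a$ uses $3q$ additional knots, with slope changes $O(An^{-1/2}h^{-3/2})=o(1)$. It therefore equals $g_\theta$ for some $\theta\in\Theta_k$. By (B.5), $\Gamma(\hat g)\ge qA^2/2-o_p(1)$. As $\delta$ is arbitrary,

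$$\Gamma(\hat g)\ge\{q\sigma_*^2/3-o_p(1)\}\lambda. \tag{C.1}$$

*Upper bound.* Let $U$ be the union of the pieces of length at most $\lambda^{-6}$, and put $g_1=\hat g-\hat u1_U$. By (B.1), $|\langle z^\top\hat b,\hat u1_U\rangle|\le C\lambda^{-1}$. Hence

$$\Gamma(\hat g)=\Gamma(g_1)+\sum_{I\subset U}\Gamma(\hat u1_I)+o(1).$$

Lemma B.1 gives $|G(g_1)|\le C\xi_n(\log\lambda)^{1/2}\|g_1\|$, so $\Gamma(g_1)\le O_p(\log\lambda)$. By (B.3) and (B.4), the pieces with $\|\hat u1_I\|<\lambda^{-1}$ contribute at most $o_p(1)$.

Consider a remaining piece $I\subset U$. By (B.3), $|I|\ge h_0:=n^{-1/3}\lambda^{-4}$. We now use continuity to tie $I$ to one of a few points; a related idea appears in Shen, Han and Han (2020).

At one end $x_0$ of $I$, we have $\hat u(x_0)^2|I|\ge c\lambda^{-2}$. The neighboring piece $I'$ at that end satisfies $\hat u(x_0)^2|I'|\le C\lambda^2$. Thus $|I'|\le\lambda^5|I|\le\lambda^{-1}$. The first and last pieces have length at least $\epsilon$, so $I'$ exists and the three ends of $I$ and $I'$ differ from 0 and 1. One of these three consecutive nodes is therefore a matched knot or a point of $\hat T$. Assign $I$ to one such point.

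Apply Lemma C.1 with $h=h_0$. For a true kink or its matched knot, take $J=[t_\nu^0-\lambda n^{-1/3},t_\nu^0+\lambda n^{-1/3}]$. The assigned pieces contribute at most $C\log\lambda$. Let $v_a$ be the restriction of $\hat u$ to the pieces assigned to $s_{3a}$. Taking $J=[\epsilon,1-\epsilon]$ gives, whp,

$$\Gamma(\hat g)\le\sum_{a=1}^q\Gamma(v_a)+O_p(\log\lambda),\qquad \Gamma(v_a)\le\{\sigma^2(s_{3a})/3+o(1)\}\lambda .$$

Comparison with (C.1) proves the expansion of $\Gamma(\hat g)$. It also gives $\sigma^2(s_{3a})\to\sigma_*^2$ in probability, which proves the second claim, and

$$\Gamma(v_a)=\{\sigma_*^2/3+o_p(1)\}\lambda,\qquad a=1,\dots,q. \tag{C.2}$$

*Movability.* Apply Lemma C.1 with $h=h_0$ and $J$ equal to either end interval of $[\epsilon,1-\epsilon]$ of length $n^{-1/5}$. If $s_{3a}\in J$, then $\Gamma(v_a)\le\{2\sigma_*^2/15+o(1)\}\lambda$. By (C.2), whp this does not occur.

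Next take $J=[\epsilon,1-\epsilon]$ and $h=n^{-3/10}$. Since $3/10<1/3$, (C.2) shows that whp some piece $I$ assigned to $s_{3a}$ has $|I|<n^{-3/10}$. This piece lies in the interval $J'$ of length $n^{-1/4}$ centered at $s_{3a}$. By (B.2),

$$\sup_{J'}|\hat u|\ge c\lambda^{-1}n^{3/20}.$$

Suppose that all knots within $n^{-1/4}$ of $s_{3a}$ have $|\hat\beta_l|<n^{-1/8}$. By Lemma B.3, $J'$ then contains no true kink. On $J'$, the function $\hat u$ is within $kn^{1/2-1/8-1/4}=kn^{1/8}$ of an affine function. Hence (B.2) gives $\sup_{J'}|\hat u|\le C\lambda n^{1/8}$. This is a contradiction, because $1/8<3/20$. ∎

The next lemma is the main step. Put $\vartheta=1/(4L+4)$ and

$$R=\max_{I\text{ a piece}}|I|^\vartheta\|\hat u1_I\|.$$

**Lemma C.3.** *Assume (A5), and also (A6) if $q\ge1$. Then:*

*(i) $R+|\hat b|=O_p(1)$;*

*(ii) $\max_l\operatorname{dist}(\hat t_l,\hat T)=o_p(1)$;*

*(iii) if $k>K_0$, then $\Gamma(\hat g)\ge c\log\lambda$ whp.*

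*Proof.* Whp $\hat T$ is movable for $\hat\theta_k$, by Lemma B.3 if $q=0$ and by Lemma C.2 otherwise.

*Step 1: deleting the coarse part of the fit.* Fix $\kappa\in(0,1/L]$, to be chosen in Step 2. The constants in this step do not depend on $\kappa$. Call $\delta\in[n^{-1/100},\epsilon]$ *admissible* if no piece has length in $[\kappa\delta,\delta)$.

Given an admissible $\delta$, call a piece *long* if its length is at least $\delta$. The first and last pieces are long. Consecutive long pieces are separated by closed intervals, possibly single points, which we call *clusters*. Each cluster has length less than $L\kappa\delta\le\delta$.

A cluster that does not meet $\hat T$ is called *stray*. A knot within $n^{-1/4}$ of a point of $\hat T$ lies in the same cluster as that point. Thus a stray cluster contains no matched knot, and so it contains at most two knots. In particular, $\hat u$ is affine on it.

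Define $v=u_v+z^\top\hat b$ as follows. On long pieces and stray clusters, let $u_v=\hat u$. In every other cluster choose a point of $\hat T$, and extend the affine functions on the two adjacent long pieces up to that point. Put

$$F=|\hat b|+\max_{I\text{ long}}\|\hat u1_I\|\le C\lambda .$$

By (B.1), (B.2) and Lemma B.1,

$$\|v\|\asymp F,\qquad |v|_\infty\le C\delta^{-1/2}F,\qquad |G(v)|\le C\xi_nF\sqrt{\log(e/\delta)} .$$

The difference $g^-=\hat g-v$ depends only on $x$ and vanishes outside the clusters. Each piece $I$ in a cluster has $\int_I|\hat u|\le CR(\kappa\delta)^{1/2-\vartheta}$. Hence

$$|\langle g^-,v\rangle|\le C|v|_\infty\int|g^-|\le CF\{\kappa^{1/2}R(\kappa\delta)^{-\vartheta}+\kappa F\}.$$

We next check that Lemma B.4 applies to $g^-$. Let $\theta^-\in\Theta_k$ be $\hat\theta_k$ with the coefficients of all knots in stray clusters set to zero. The set $\hat T$ is still movable for $\theta^-$.

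For one stray cluster, let $\ell_-$ and $\ell_+$ be the affine functions that $\hat u$ follows on the adjacent long pieces. The sum $\sqrt n\sum\hat\beta_l(x-\hat t_l)_+$ over its knots is zero to its left, equals $\ell_+-\ell_-$ to its right, and is affine on it. By (B.2), the intercept and slope of $\hat u$ on any long piece are at most $C\lambda\delta^{-3/2}$ in absolute value. Hence $\|g_{\theta^-}\|\le C\lambda\delta^{-3/2}\le n^{1/50}$.

The functions $\hat g-g_{\theta^-}$ and $v$ have the same slope changes in stray clusters. Their difference $v^-$ therefore breaks only at the chosen points of $\hat T$. So

$$g^-=g_{\theta^-}+v^-,\qquad v^-\in V(\hat T),$$

and the same bound on the long pieces shows that the coefficients of $v^-$ are at most $n^{1/50}$.

Now $\Gamma(\hat g)-\Gamma(g^-)=G(v)-\frac12\|v\|^2-\langle g^-,v\rangle$. By Lemma B.4 and the bounds above, uniformly over admissible $\delta$,

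$$-o_p(1)\le\Gamma(\hat g)-\Gamma(g^-)\le-cF^2+CF\Big\{\xi_n\sqrt{\log(e/\delta)}+\kappa F+\kappa^{1/2}R(\kappa\delta)^{-\vartheta}\Big\}. \tag{C.3}$$

*Step 2: proof of (i).* Let the maximum defining $R$ be attained on a piece of length $h_*$. If $h_*<\lambda^{-1/\vartheta}$, then $R\le C$. Otherwise, one of the $L+1$ values $\delta=\epsilon h_*\kappa^d$, $d=0,\dots,L$, is admissible, because there are at most $L$ pieces.

For this $\delta$ the maximizing piece is long, so $R\le h_*^\vartheta F$. It follows that

$$\kappa^{1/2}R(\kappa\delta)^{-\vartheta}\le C\kappa^{1/2-(L+1)\vartheta}F=C\kappa^{1/4}F .$$

Fix $\kappa$ so small that the last two terms in (C.3) contribute at most $cF^2/2$. Then $F\le O_p(1)\sqrt{\log(e/\delta)}$, and

$$R\le O_p(1)\,h_*^\vartheta\big[\log\{e/(\epsilon\kappa^Lh_*)\}\big]^{1/2}=O_p(1).$$

Next fix $\delta_0\in(0,\epsilon]$ and take an admissible $\delta$ among $\delta_0\kappa^d$, $d=0,\dots,L$. Since $R=O_p(1)$, (C.3) gives

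$$|\hat b|\le F=O_p(1),\qquad \Gamma(g^-)\ge\Gamma(\hat g)-O_p(1). \tag{C.4}$$

*Step 3: reusing a deleted knot.* Keep this last $\delta$. Consider the event that some knot is farther than $\delta_0$ from $\hat T$. That knot lies in a stray cluster. Its coefficient in $\theta^-$ is zero, so it may be placed elsewhere.

Write $t=t_1^0$, and let $w_h$ be the positive multiple with norm one of

$$(t+h-x)I(t<x\le t+h)=(x-t-h)_+-(x-t)_++hI(x>t). \tag{C.5}$$

Let $\mu=1/\{300(L+1)\}$. For $d=1,\dots,L$, let $\mathcal H_d$ be the set of powers of 2 in $[n^{-(3d+2)\mu},n^{-(3d+1)\mu}]$. It has at least $c\lambda$ elements. For $h<h'$ we have $\langle w_h,w_{h'}\rangle\le C(h/h')^{1/2}$, so the Gram matrices have bounded row sums. By (A5) and Lemma B.5, whp

$$\max_{h\in\mathcal H_d}G(w_h)\ge A:=c\sqrt{\log\lambda}\qquad\text{for all }d=1,\dots,L. \tag{C.6}$$

There are at most $L-1$ interior nodes. So for some $d$, the interval $(t+n^{-3(d+1)\mu},t+n^{-3d\mu})$ contains none, and $g^-$ is affine there. Recall that $\|g^-\|\le C\lambda$. Use (B.2) on this interval, and the Cauchy–Schwarz inequality between $t$ and its left end. For $h\in\mathcal H_d$ this gives

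$$|\langle g^-,w_h\rangle|\le C\lambda h^{-1/2}\{n^{-3(d+1)\mu/2}+hn^{3d\mu/2}\}\le C\lambda n^{-\mu/2}.$$

Choose $h\in\mathcal H_d$ with $G(w_h)\ge A$. Since $h\ge n^{-1/100}$, the coefficients of $Aw_h$ in (C.5) are at most $CAh^{-3/2}\le n^{1/50}$. The first term is supplied by placing the free knot at $t+h$. The other two terms belong to $V(\hat T)$. Lemma B.4 and (C.4) therefore give

$$\Gamma(\hat g)+o_p(1)\ge\Gamma(g^-+Aw_h)\ge\Gamma(g^-)+A^2/2-o(1)\ge\Gamma(\hat g)+A^2/2-O_p(1).$$

Since $A\to\infty$, the event under consideration has probability tending to zero. This proves (ii).

For (iii), start from $\theta_0$ with $k-K_0$ additional knots of coefficient zero, and take $T=T_0$. The same construction, with (C.6), gives $\Gamma(\hat g)+o_p(1)\ge\Gamma(Aw_h)\ge A^2/2$. ∎

## Appendix D: Proofs of the main results

**Proof of Theorem 3.3.** Each group in Step 1 of Section 2.3 has a knot-free interval of length $n^{-1/4}$ on either side. By Lemma B.3, the middle thirds of these intervals contain no true kink. By (B.2), the fitted and true slopes differ on them by $O(\lambda n^{-1/8})$.

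The two middle thirds are $O(n^{-1/4})$ apart. Exactly one true kink lies between them if the group contains a matched knot, and none does otherwise. The sum of the group's coefficients is accordingly $\beta_\nu^0+O(\lambda n^{-1/8})$ or $O(\lambda n^{-1/8})$. Thus exactly the $K_0$ groups containing matched knots are retained. If $k=K_0$, each of them is a single knot, and $\tilde\theta_k=\hat\theta_k$. ∎

**Proof of Theorems 3.1 and 3.2.**

*Rate.* The retained groups lie within $O(n^{-1/4})$ of the true kinks. Hence the subinterval defining $\tilde\ell_\nu$ contains a piece of length at least $c$ inside the $\nu$th regime. Let $\ell_\nu^0$ be the true line on that regime. On this piece, $\hat u=\sqrt n(\tilde\ell_\nu-\ell_\nu^0)$.

By Lemma C.3(i) and (B.2), the coefficients of this affine function are $O_p(1)$, as is $\hat b$. The map (2.2) is smooth at the true lines, because $\beta_\nu^0\ne0$. Thus $\tilde\theta_k-\theta_0=O_p(n^{-1/2})$. With Lemmas C.2 and C.3(ii), this proves Theorem 3.2(i).

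Expanding $\tilde\beta_\nu(x-\tilde t_\nu)$ also gives, for $x$ in the $\nu$th regime,

$$\sqrt n\{\tilde\ell_\nu(x)-\ell_\nu^0(x)\}+z^\top\hat b=\mathcal X(x,z)^\top\sqrt n(\tilde\theta_k-\theta_0)+O_p(n^{-1/2}). \tag{D.1}$$

*Normal equations.* Let $v\in V(\hat T)$ have coefficients at most one in absolute value. Apply Lemma B.4 to $\hat g\pm yv$, for fixed $y>0$. This gives $y|G(v)-\langle\hat g,v\rangle|\le Cy^2+o_p(1)$. Since $y$ is arbitrary,

$$\langle\hat g,v\rangle=G(v)+o_p(1) \tag{D.2}$$

uniformly over such $v$.

Let $T=T_0$ for Theorem 3.1, and $T=T_0\cup\{x_*\}$ for Theorem 3.2(ii). In the first case $\hat T=T$. In the second, Lemma C.2 gives $s_{3a}\to x_*$ in probability for each $a$. In both cases, Lemma C.3(ii) gives $\delta_n:=\max_l\operatorname{dist}(\hat t_l,T)=o_p(1)$.

For any interval $J$, summing (B.2) over the pieces yields

$$\int_J|\hat u|\le CR\sum_I|J\cap I|\,|I|^{-1/2-\vartheta}\le CR|J|^{1/2-\vartheta}. \tag{D.3}$$

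By (B.1), (D.3) and Lemma B.1, replacing $s_3$ by $x_*$ in a basis function changes each side of (D.2) by $o_p(1)$. So (D.2) holds for each fixed $v\in V(T)$.

Let $\bar g=\bar u+z^\top\hat b$ be the element of $V(T)$ that agrees with $\hat g$ outside the $\delta_n$-neighborhood of $T$. Whp it is determined by pieces of length at least $c$, so $\sup|\bar u|\le CR$. By (D.3), $\int|\hat u-\bar u|=o_p(1)$. Therefore

$$\langle\bar g,v\rangle=G(v)+o_p(1)\qquad\text{for each }v\in V(T). \tag{D.4}$$

*Conclusion for Theorem 3.1.* The coordinates of $\mathcal X$ form a basis of $V(T_0)$. Write $\bar g=\mathcal X^\top\zeta$. Then (D.4) gives $\zeta=H_n^{-1}G(\mathcal X)+o_p(1)$.

The subinterval defining $\tilde\ell_\nu$ covers the $\nu$th regime up to length $o_p(1)$. Thus whp the left side of (D.1) equals $\bar g$ on that regime, and $\tilde\ell_0$ is the first fitted line. Hence $\sqrt n(\tilde\theta_k-\theta_0)=\zeta+o_p(1)$, and whp $(\tilde\alpha_0,\tilde\alpha_1)=(\hat\alpha_0,\hat\alpha_1)$.

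By (A1) and (A2), the subject totals in $G(\mathcal X)$ have third absolute moments summing to $O(n^{-1/2})$. Lyapunov's theorem gives the normal limit. The same expansion holds for $k=K_0$, which proves the equivalence with $\hat\theta_{K_0}$.

*Conclusion for Theorem 3.2(ii).* Now the coordinates of $\mathcal X^*$ form a basis of $V(T)$. So $\bar g=\mathcal X^{*\top}\zeta$ with $\zeta=H_n^{*-1}G(\mathcal X^*)+o_p(1)$.

In the regime containing $x_*$, the longest knot-free subinterval converges to the longer part. The last two coordinates of $\mathcal X^*$ vanish there and on all other regimes. Hence (D.1) gives $\sqrt n(\tilde\theta_k-\theta_0)=\Pi\zeta+o_p(1)$, and Lyapunov's theorem applies as before.

Let $\zeta_2$ denote the last two coordinates of $\zeta$, and let $H_{12}^*$ be the upper right block of $H^*$. The first block of (D.4) and Theorem 3.1 give

$$\sqrt n(\tilde\theta_k-\hat\theta_{K_0})=-H^{-1}H_{12}^*\zeta_2+o_p(1).$$

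We have $H_{12}^*\ne0$, because $\langle1,1_{J_*}\rangle\ge c$. If $\Sigma^*$ is nonsingular, then $\zeta_2$ has a nonsingular Gaussian limit. The last assertion follows. ∎

**Proof of Proposition 3.1.** Fix $M$, and consider the event that each true kink is within $Mn^{-1/2}$ of a knot. By Lemmas B.3 and C.3(ii), whp the interior nodes form $K_0$ sets, one shrinking to each true kink. Each set has at most three nodes and is flanked by pieces of length at least $c$.

At the outer nodes of each set, $|\hat u|\le CR$. If there is a middle node, it lies within $Mn^{-1/2}$ of an outer one. Since $\hat u$ is $C\sqrt n$-Lipschitz and affine between nodes, $|\hat g|_\infty\le C(R+M)+|\hat b|$. Lemmas B.1 and C.3(i) then give

$$\Gamma(\hat g)\le C\xi_n|\hat g|_\infty=O_p(1)$$

on this event. By Lemma C.3(iii), its probability tends to zero. ∎
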